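\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\pf}{\noindent\textit{Proof: }}
\newcommand{\epf}{\hfill$\blacksquare$\vspace{6pt}}

\begin{document}
\title{A Square-Root Law for Prior Knowledge in Direct Learning\\ for Safe Control of Strongly Stabilizable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many samples are needed to learn a safe controller for a linear system that is known to lie in a constrained matrix zonotope with $s$ generators. The state is measured, the disturbance is bounded and adversarial, and the plant is strongly stabilizable with known constants. A controller is called safe if it obeys an explicit bound on the state and input in terms of the initial state and the disturbance level. For fixed stabilizability constants and confidence, a randomized learner finds such a controller from $O(\sqrt{s}+\ln m)$ samples of one trajectory, where $m$ is the number of inputs. The number of states does not enter. The order $\sqrt{s}$ is optimal in the worst case, whereas identifying the plant, or making a prescribed polytope invariant, can require order $s$ samples. We also determine the worst-case disturbance level under which the system can stay safe while it learns. It is $\exp(-\Theta(\sqrt{s}))$ for $s$ generators when $\ln m\le\sqrt{s}$, and $\exp(-\Theta((\ln N)^{1/3}))$ for a list of $N$ candidate models when $\ln m\le(\ln N)^{1/3}$. The lower bounds require the bound on the plant's norm to exceed an absolute constant.
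\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{irect} learning computes a controller from input-state data without first determining the plant \cite{DT,Inf}. Modares, Kiumarsi and Modares \cite{Src} brought prior knowledge into direct learning for safe control. They describe the prior by a constrained matrix zonotope, intersect it with the models that explain the data, and certify a contractive set by linear programming. Two expectations motivate their work: prior knowledge should make learning easier, and learning a controller should take fewer data than learning a model. Yet, for $n$ states and $m$ inputs, their design asks for at least $n+1$ samples, and its sequel \cite{Seq} for $n+m$, however few generators the prior has. Related conditions for invariance \cite{BDT} and for combining priors with data \cite{BSA} likewise take the data as given. This leaves a basic question. If the prior has $s$ generators, how many samples does safe control need?

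Counting parameters suggests the answer $s$, since a sample may reveal only one of them. This paper shows that the answer is $\sqrt{s}$. We assume that the state is measured, that the disturbance and the initial state have norm at most $b$, and that the plant is $(\kappa,\lambda)$-stabilizable (Definition~\ref{def:stab}) for known $\kappa$ and $\lambda$. The learned controller must keep the state and input below $\gamma(\bar\lambda^t\|x(0)\|+b)$, where $\bar\lambda\in(\lambda,1)$. With $\kappa,\lambda,\bar\lambda$ and the failure probability held fixed, the results are as follows.
\begin{enumerate}
\item For every prior with $s$ generators, $O(\sqrt{s}+\ln m)$ samples of one trajectory yield a linear periodic controller with $\gamma=O(\sqrt m)$ (Theorem~\ref{thm:main}). The sample bound grows only polylogarithmically with $\kappa$. A static gain, with $\gamma$ polynomial in $m$, can be learned from $O(\sqrt{s\ln 2m}+\ln 2m)$ samples (Theorem~\ref{thm:static}).
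\item For $\kappa\ge24$, the order $\sqrt s$ cannot be improved (Theorem~\ref{thm:low}). Identification can require more than $s/2$ samples, and so can invariance of a polytope fixed in advance (Theorem~\ref{thm:id}).
\item For $\kappa\ge24$, the best worst-case ratio between the peak of the trajectory, learning included, and $b$ is $\exp(\Theta(\sqrt s))$ when $\ln m\le\sqrt s$. If the prior is a list of $N$ models, it is $\exp(\Theta((\ln N)^{1/3}))$ when $\ln m\le(\ln N)^{1/3}$ (Corollary~\ref{cor}).
\end{enumerate}
The guarantees hold with high probability over the learner's own randomization.

The square root comes from using indirect and direct learning in turn. After $T_1$ steps of white noise, a model that conforms with the prior and the data may still be far from the plant. However, on the trajectories that the input can produce, its error has approximate rank of order $s/T_1$. An error of that rank can be handled through about $s/T_1$ random input directions, whose closed-loop effect is measured directly. The total $T_1+s/T_1$ is smallest at $T_1=\sqrt s$.

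Several earlier works are close to this one. Without a prior, the shortest input sequences that support robust stabilization of every controllable plant have $mn+1$ steps \cite{PD}, and Chen and Hazan \cite{CH} proved that a transient exponential in $n$ is unavoidable. The dependence on $n$ can be traded for the number of unstable modes under further spectral or small-gain conditions \cite{HWQ,ZNQ}; we do not restrict that number. Consistent model chasing \cite{HLDY,YHW} does use a convex prior, through a path-length bound that grows linearly with the number of parameters. The exact minimax peak is known for a scalar plant \cite{Ho}. Finite lists of models are studied in minimax adaptive and supervisory control \cite{Ran,SJ}, where we know of no dimension-free peak bound that is subpolynomial in $N$. The closest result in form is due to Amsel et al.\ \cite{Ams}. They approximate a matrix from an $s$-dimensional family by $\tilde O(\sqrt s)$ products with the matrix and its transpose, and observe that order $s$ products are needed without the transpose. A plant offers no transpose, and its state cannot be set at will, so our learner must succeed without approximating the matrix.

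The proofs borrow the following tools. Combining a net with a small-ball estimate is standard in low-rank recovery \cite{ENP}. The use of a few random input directions is a quantitative relative of Heymann's lemma \cite{Hey}. Geometrically growing probes and the Gaussian lower-bound argument come from \cite{CH}. The convex program of Section~IV is a finite-horizon form of the input-output parametrization \cite{IOP}. The two hard priors of Section~V are the control counterparts of the hard families in \cite{Ams}.
\vspace{6pt}

\noindent\textbf{Notations and Definitions.} The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The $i$-th largest singular value is $\sigma_i$ (zero beyond the size of the matrix), $\iota_i$ is the $i$-th coordinate vector, and $[X;Y]$ stacks $X$ above $Y$. Signals and causal linear systems are formal power series $G=\sum_{j\ge0}G_jq^j$ in the unit delay $q$. Such a series is invertible whenever $G_0$ is. For $\mu\in(0,1)$, let
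\begin{equation*}
\|G\|_\mu=\sum_{j\ge0}\mu^{-j}\|G_j\|,\qquad \|G\|_{\mu,H}=\sum_{0\le j<H}\mu^{-j}\|G_j\|.
\end{equation*}
Both are submultiplicative. For either of them, the Neumann series gives
\begin{equation}\label{neu}
\|G^{-1}\|\,\|G'-G\|\le\tfrac12\quad\Longrightarrow\quad\|G'^{-1}\|\le2\|G^{-1}\|.
\end{equation}

\begin{defn}\textbf{(Constrained matrix zonotope)} \cite{Ala,Src}
A constrained matrix zonotope with $s$ generators is a set $\{C_\theta+\sum_{i=1}^s\zeta_iG_i\}$, where $\zeta$ ranges over the intersection of $[-1,1]^s$ with an affine subspace. If that subspace is $\R^s$, it is a matrix zonotope.
\end{defn}

\begin{defn}\label{def:stab}\textbf{(Strong stabilizability)}
Let $\kappa\ge2$ and $\lambda\in(0,1)$. A model $\theta=[A\ \ B]$ is $(\kappa,\lambda)$-stabilizable if $\|\theta\|\le\kappa$ and some $K$ with $\|K\|\le\kappa$ satisfies $\|(A+BK)^j\|\le\kappa\lambda^j$ for all $j\ge0$.
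\end{defn}

This is a form of the strong stability of \cite{Coh}. The last inequality holds whenever $A+BK$ has a $\lambda$-contractive set lying between two origin-centered balls whose radii have ratio $\kappa$.

\begin{lem}\label{lem:g}
Let $\G\in\R^{d\times k}$ and $g\in\R^d$ have independent standard normal entries, and let $t\ge0$.
\begin{enumerate}
\item[(a)] If $f$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(f(\G)>\mathbb Ef(\G)+t)\le e^{-t^2/2}$ \cite[Prop.~10.3]{HMT}.
\item[(b)] For a fixed matrix $W$, $\mathbb E\|W\G\|\le\sqrt k\,\|W\|+\|W\|_F$ \cite[Prop.~10.1]{HMT}.
\item[(c)] If $d\le k$, then with probability at least $1-2e^{-t^2/2}$, all $d$ singular values of $\G$ are within $\sqrt d+t$ of $\sqrt k$ \cite[Thm.~II.13]{DS}.
\item[(d)] For every $c\in\R^d$, $\mathbb P(\|g+c\|^2<d/2)\le e^{-d/16}$ (by \cite{And} and \cite[Lemma~1]{LM}).
\end{enumerate}
\end{lem}

\section{Problem Formulation}

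The plant is
\begin{equation}\label{sys}
x(t+1)=\theta^*z(t)+w(t),\qquad\theta^*=[A\ \ B],\qquad z(t)=[x(t);u(t)],
\end{equation}
with measured state $x(t)\in\R^n$ and input $u(t)\in\R^m$. The learner knows the set $\M$ and all the constants in the following assumptions.

\begin{assumption}\label{a1}
$\theta^*\in\M$, and every member of $\M$ is $(\kappa,\lambda)$-stabilizable.
\end{assumption}

\begin{assumption}\label{a2}
For some integers $s,N\ge1$ and every $\varepsilon\in(0,1]$, the set $\M$ contains an $\varepsilon$-net of itself, in the spectral norm, with at most $N(5\kappa/\varepsilon)^s$ points.
\end{assumption}

\begin{assumption}\label{a3}
For some $b>0$, $\|x(0)\|\le b$ and $\|w(t)\|\le b$ for all $t$. The disturbance may depend on $\theta^*$ and on all past and present signals, but not on random numbers that the learner has yet to draw.
\end{assumption}

Given a prior set $\M_{prior}$, only the true plant has to be $(\kappa,\lambda)$-stabilizable, because we take $\M$ to be the set of $(\kappa,\lambda)$-stabilizable members of $\M_{prior}$. No controllability or rank condition is imposed.

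\begin{lem}\label{lem:net}
If $\M_{prior}$ is a union of $N$ constrained matrix zonotopes with at most $s$ generators each, then Assumption~\ref{a2} holds. In particular, one zonotope satisfies it with $N=1$, and a list of $N$ models satisfies it for every $s\ge1$.
\end{lem}
\pf The part of $\M$ in one zonotope has diameter at most $2\kappa$ and lies in an affine space of dimension at most $s$. A maximal $\varepsilon$-separated subset is an $\varepsilon$-net. By comparing volumes in that space, it has at most $(1+4\kappa/\varepsilon)^s\le(5\kappa/\varepsilon)^s$ points.\epf

Fix a target rate $\bar\lambda\in(\lambda,1)$.

\begin{defn}\textbf{(Safe controller)}
A causal controller is $\gamma$-safe for \eqref{sys} if, for every $x(0)\in\R^n$ and every disturbance with $\|w(t)\|\le b$,
\begin{equation}\label{safe}
\|z(t)\|\le\gamma\big(\bar\lambda^t\|x(0)\|+b\big),\qquad t\ge0.
\end{equation}
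\end{defn}

\noindent\textbf{Problem 1: Safe Learning with Prior Knowledge.} Given $\delta\in(0,1)$, apply inputs to \eqref{sys} for $T$ steps, and then start a controller computed from these $T$ samples and from $\M$. With probability at least $1-\delta$, the controller must be $\gamma$-safe and the whole trajectory, learning included, must satisfy $\sup_t\|z(t)\|\le\Gamma b$. Make $T$, $\gamma$ and the \emph{peak} $\Gamma$ small.
\vspace{6pt}

Suppose that the safe set contains the origin-centered ball of radius $\rho$. A $\gamma$-safe controller then keeps the state safe forever from every $\|x(0)\|\le\rho/\gamma-b$. If it is a static gain, the states reachable from that ball form a robust invariant subset of the safe set. Learning itself is safe when $b\le\rho/\Gamma$, so $1/\Gamma$ measures the tolerable disturbance level. In \cite{Src} the safe set itself must be invariant. Theorem~\ref{thm:id} shows that this stronger demand rules out a square-root law.

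Throughout, $L=\ln\kappa$, and $\lambda<\lambda_1<\mu<\mu'<\bar\lambda$ are equally spaced. The letter $C$ denotes positive constants that depend only on $\lambda$ and $\bar\lambda$ and may change from one occurrence to the next. Since $\kappa\ge2$, constant factors can be absorbed into $\kappa^C$.

\section{Closed-loop Representation from a Short Experiment and Prior Knowledge}

This section uses the prior to reduce the plant to a system with few inputs. Let $h\ge1$ be an integer, to be fixed in Theorem~\ref{thm:rep}. Let $\ell_0$ be the least integer such that
\begin{equation}\label{l0}
\ell_0\ge h,\qquad\sqrt m\,(\lambda/\lambda_1)^{\ell_0}\le1.
\end{equation}
Let $T_1$ be a positive multiple of $\ell_0$, and put $r=4s/T_1$. The experiment consists of runs of length $R$, each starting from a state of norm at most $b$. In Problem 1 there is a single run, so $R=T_1$. If the plant can be restarted, one may take $R=\ell_0$. For $\tau\in(0,1)$, define
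\begin{equation}\label{par}
\bar g=\sqrt m+\sqrt{2\ln\frac{4T_1}{\delta}},\qquad
\eta=\frac{\tau^2}{20\,\bar g\,\kappa^{R+1}}\Big(\frac{\delta}{4N\ell_0}\Big)^{1/s},\qquad
a=\frac{3\kappa^{R+1}b}{\eta}.
\end{equation}

\noindent\textbf{Stage 1.} Apply $u(t)=a\,g(t)$ for $T_1$ steps, with independent standard normal vectors $g(t)\in\R^m$. Choose any model $\hat\theta=[\hat A\ \ \hat B]$ in
\begin{equation*}
\Sigma=\big\{\theta\in\M:\ \|x(t+1)-\theta z(t)\|\le b\ \text{ for all }T_1\text{ samples}\big\},
\end{equation*}
and any gain $\hat K$ that satisfies Definition~\ref{def:stab} for $\hat\theta$.
\vspace{6pt}

The set $\Sigma$ is the counterpart of the set of models that conform with data and prior knowledge in \cite{Src}, and it contains $\theta^*$. Write $\Delta=\theta^*-\hat\theta$, so that $\|\Delta\|\le2\kappa$. The open-loop map from $u$ to $z$ is
\begin{equation*}
Z=[\,q(I-qA)^{-1}B\,;\,I\,],\qquad\|Z_j\|\le\kappa^j.
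\end{equation*}
The error $\Delta$ need not be small, but it has low rank along $Z$.

\begin{lem}\label{lem:rank}
Under Assumptions 1--3, the following holds with probability at least $1-\delta/2$. All states and inputs of Stage 1 have norm at most $(a\bar g+b)\kappa^{R+1}$. Moreover, for every $\hat\theta\in\Sigma$ and $1\le\ell\le\ell_0$, there is an orthogonal projector $\Pi$ of rank at most $r\ell$ with
\begin{equation}\label{rank}
\|(I-\Pi)\Delta Z_j\|\le2\tau,\qquad0\le j<\ell.
\end{equation}
\end{lem}
\pf By Lemma~\ref{lem:g}(a), all $\|g(t)\|\le\bar g$ outside an event of probability $\delta/4$. The first claim then follows from $\sum_{j\le R}\kappa^j\le\kappa^{R+1}$.

Count time from the start of the current run, and let $z^\circ(t)=\sum_{j\le t}Z_jg(t-j)$. This signal does not depend on the disturbance. For $t<R$ we have $\|z^\circ(t)\|\le\bar g\kappa^R$ and $\|z(t)-az^\circ(t)\|\le b\kappa^R$. Every $\hat\theta\in\Sigma$ satisfies $\|\Delta z(t)\|\le2b$, and hence
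\begin{equation}\label{small}
\|\Delta z^\circ(t)\|\le(2b+2\kappa^{R+1}b)/a\le\eta\qquad\text{at every sample.}
\end{equation}

Fix a net as in Assumption~\ref{a2} with $\varepsilon=\eta/(\bar g\kappa^R)$. For $\ell\le\ell_0$, put $Z^{(\ell)}=[Z_0,\dots,Z_{\ell-1}]$ and $d=\lfloor r\ell\rfloor+1$. Call a pair $(\theta',\ell)$, with $\theta'$ in the net, \emph{bad} if $\Delta'=\theta^*-\theta'$ satisfies $\sigma_d(\Delta'Z^{(\ell)})>\tau$.

Fix a bad pair. The runs contain $p=(T_1/R)\lfloor R/\ell\rfloor\ge T_1/(2\ell)$ disjoint blocks of $\ell$ consecutive samples, and $pd\ge2s$. At the last sample of a block, $z^\circ(t)=Z^{(\ell)}\tilde g+c$. Here $\tilde g$ stacks the $\ell$ Gaussian vectors of that block, and $c$ depends only on earlier ones. Condition on the earlier vectors. The coordinates of $\Delta'z^\circ(t)$ along the first $d$ left singular vectors of $\Delta'Z^{(\ell)}$ are then independent normal variables with standard deviations above $\tau$. Each lies in $[-2\eta,2\eta]$ with probability at most $4\eta/(\tau\sqrt{2\pi})\le2\eta/\tau\le1$. Taking the blocks in order gives
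\begin{equation*}
\mathbb P\big(\|\Delta'z^\circ(t)\|\le2\eta\text{ at every sample}\big)\le(2\eta/\tau)^{pd}\le(2\eta/\tau)^{2s}.
\end{equation*}
By \eqref{par}, the probability that this event occurs for some bad pair is at most
\begin{equation*}
\ell_0N(5\kappa/\varepsilon)^s(2\eta/\tau)^{2s}=\ell_0N\big(20\bar g\kappa^{R+1}\eta/\tau^2\big)^s=\delta/4.
\end{equation*}

Outside both exceptional events, take $\hat\theta\in\Sigma$ and a net point $\theta'$ within $\varepsilon$ of it. By \eqref{small}, $\|\Delta'z^\circ(t)\|\le2\eta$ at every sample, so no pair $(\theta',\ell)$ is bad. Therefore $\sigma_d(\Delta Z^{(\ell)})\le\tau+\varepsilon\kappa^\ell\le2\tau$. Let $\Pi$ project onto the left singular vectors of $\Delta Z^{(\ell)}$ whose singular values exceed $2\tau$. Its rank is at most $d-1\le r\ell$.\epf

We now close the loop. Reset the clock, let $u=\hat Kx+\nu$ with a new input $\nu$, and define the \emph{prediction error}
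\begin{equation*}
e=x-q\hat\theta z,\qquad\text{that is,}\quad e(0)=x(0),\quad e(t)=x(t)-\hat\theta z(t-1).
\end{equation*}
The learner can compute $e(t)$ at time $t$. Put
\begin{gather*}
\hat\Phi=\big(I-q(\hat A+\hat B\hat K)\big)^{-1},\qquad D=I+q\hat K\hat\Phi\hat B,\qquad\hat\Psi=[\,q\hat\Phi\hat B\,;D\,],\\
E=\Delta\hat\Psi,\qquad M=I-q\Delta[I;\hat K]\hat\Phi.
\end{gather*}
Solving the definition of $e$ for $x$, and then using $x-q\theta^*z=e-q\Delta z$, gives the identities
\begin{equation}\label{id}
z=[I;\hat K]\hat\Phi e+\hat\Psi\nu,\qquad x-q\theta^*z=Me-qE\nu.
\end{equation}
The plant \eqref{sys} reads $x-q\theta^*z=\omega$ with $\omega=x(0)+qw$. It is therefore represented exactly by $Me=qE\nu+\omega$. Definition~\ref{def:stab} gives $\|E_j\|\le\kappa^C\lambda^j$, and bounds the $\mu$-norms of $\hat\Phi$, $D$, $\hat\Psi$, $E$ and $M$ by $\kappa^C$. The next lemma shows that $E$ is sensitive to only a few input directions.

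\begin{lem}\label{lem:E}
There is a choice $\tau=\kappa^{-C\ell_0}$ for which, on the event of Lemma~\ref{lem:rank},
\begin{equation}\label{frob}
\|E_j\|_F\le\kappa^C\sqrt{r+1}\,\lambda_1^j,\qquad j\ge0,
\end{equation}
and some orthogonal projector $V$ on $\R^m$, of rank at most $rh^2$, satisfies
\begin{equation}\label{head}
\|E_j(I-V)\|_F\le\lambda^h,\qquad0\le j<h.
\end{equation}
The constants do not depend on $h$.
\end{lem}
\pf Let $\mathcal X=q(I-qA)^{-1}B$, $\hat{\mathcal X}=q(I-q\hat A)^{-1}\hat B$ and $\hat Z=[\hat{\mathcal X};I]$. Since $q\theta^*Z=\mathcal X$ and $q\hat\theta\hat Z=\hat{\mathcal X}$,
\begin{equation*}
q\Delta Z=(I-q\hat A)(\mathcal X-\hat{\mathcal X}),\qquad q\Delta\hat Z=(I-qA)(\mathcal X-\hat{\mathcal X}).
\end{equation*}
Also $\hat\Psi=\hat ZD$, because $(I-q\hat A)\hat\Phi\hat B=\hat BD$. Hence
\begin{equation*}
E=\Omega\,\Delta Z\,D,\qquad\Omega=(I-qA)(I-q\hat A)^{-1},\qquad\|\Omega_i\|\le2\kappa^i.
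\end{equation*}

Fix $\ell\le\ell_0$, and take $\Pi$ from Lemma~\ref{lem:rank}. Let $V_\ell$ project onto the span of the rows of the first $\ell$ coefficients of $\Pi\Delta ZD$. Its rank is at most $r\ell^2$, and the first $\ell$ coefficients of $\Omega\Pi\Delta ZD(I-V_\ell)$ vanish. By \eqref{rank}, the first $\ell$ coefficients of $\Omega(I-\Pi)\Delta ZD$ have norm at most $\tau\kappa^{\ell_0+C}$. By \eqref{l0}, a choice $\tau=\kappa^{-C\ell_0}$ makes this at most $\lambda^{\ell_0}/\sqrt m$. Thus
\begin{equation*}
\|E_j(I-V_\ell)\|_F\le\lambda^{\ell_0},\qquad j<\ell.
\end{equation*}
Taking $V=V_h$ proves \eqref{head}. For $j<\ell_0$, taking $\ell=j+1$ gives $\|E_j\|_F\le\sqrt r\,(j+1)\|E_j\|+\lambda^{\ell_0}$, which implies \eqref{frob}. For $j\ge\ell_0$, \eqref{l0} gives $\|E_j\|_F\le\sqrt m\,\kappa^C\lambda^j\le\kappa^C\lambda_1^j$.\epf

The learner does not know $V$, but random directions can stand in for it. After choosing $\hat\theta$ and $\hat K$, it draws a standard normal matrix $\G\in\R^{m\times k}$ and restricts the new input to $\nu=Qv$, where
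\begin{equation}\label{k}
Q=\G/\sqrt k,\qquad k=\big\lceil4rh^2+32\ln(8/\delta)\big\rceil.
\end{equation}
With $S=qEQ$, the closed loop becomes
\begin{equation}\label{red}
Me=Sv+\omega,\qquad M_0=I,\quad S_0=0,\quad v(t)\in\R^k.
\end{equation}

\begin{thm}\label{thm:rep}
Let Assumptions 1--3 hold. There are choices $h=\lceil CL\rceil$ and $\beta=\kappa^C\ge2$ such that, with probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:rank} hold, $\|Q\|\le3\sqrt m$, and there exist series $X,Y$ with
\begin{equation}\label{bez}
MX-SY=I,\qquad\|M\|_\mu+\|S\|_\mu\le\beta,\qquad\|X\|_\mu+\|Y\|_\mu\le\beta.
\end{equation}
\end{thm}
\pf Condition on an outcome of Stage 1 in the event of Lemma~\ref{lem:rank}. Then $E$ and $V$ are fixed, and by Assumption~\ref{a3}, $\G$ is still standard normal.

We first solve the identity in \eqref{bez} with all $m$ inputs. Let $K^*$ satisfy Definition~\ref{def:stab} for $\theta^*$, and let $\Phi^*=(I-q(A+BK^*))^{-1}$. The series $x=\Phi^*$, $u=K^*\Phi^*$ satisfy $x-q\theta^*z=I$. So \eqref{id} yields
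\begin{equation}\label{full}
MX^\circ-qEY^\circ=I,\qquad X^\circ=I+q\Delta[I;K^*]\Phi^*,\quad Y^\circ=(K^*-\hat K)\Phi^*,
\end{equation}
where $\|X^\circ\|_\mu,\|Y^\circ\|_\mu\le\kappa^C$.

Next let $E'=E(I-V)$. Since $k\ge r+1$, using \eqref{head} for $j<h$ and \eqref{frob} for $j\ge h$ gives
\begin{equation*}
\alpha:=\sum_{j\ge0}\mu^{-j}\Big(\|E'_j\|+\frac{\|E'_j\|_F}{\sqrt k}\Big)\le\kappa^C(\lambda_1/\mu)^h,
\end{equation*}
with $C$ independent of $h$. Let the columns of $U$ be an orthonormal basis for the range of $V$; there are at most $k/4$ of them. Consider three events.
\begin{itemize}
\item $\|E'Q\|_\mu\le2\alpha$. As a function of $\G$, the left side is $(\alpha/\sqrt k)$-Lipschitz, and its mean is at most $\alpha$ by Lemma~\ref{lem:g}(b). The event fails with probability at most $e^{-k/2}$.
\item $\|Q\|\le\sqrt{m/k}+2\le3\sqrt m$. By Lemma~\ref{lem:g}(a),(b), this fails with probability at most $e^{-k/2}$.
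\item All singular values of $U^\top Q$ lie in $[1/4,7/4]$. By Lemma~\ref{lem:g}(c) with $t=\sqrt k/4$, this fails with probability at most $2e^{-k/32}$.
\end{itemize}
By \eqref{k}, all three hold with probability at least $1-\delta/2$. In that case $EQ=EVQ+E'Q$ gives $\|S\|_\mu\le2(\|E\|_\mu+\alpha)/\mu\le\kappa^C$.

Put $Q^\sharp=(U^\top Q)^\dagger U^\top$, or $Q^\sharp=0$ if $V=0$. Then $\|Q^\sharp\|\le4$ and $V(QQ^\sharp-I)=0$. By \eqref{full},
\begin{equation*}
MX^\circ-SQ^\sharp Y^\circ=I-\Theta,\qquad\Theta=qE'(QQ^\sharp-I)Y^\circ,
\end{equation*}
and $\|\Theta\|_\mu\le9\alpha\|Y^\circ\|_\mu/\mu\le\kappa^C(\lambda_1/\mu)^h$. Choose $h=\lceil CL\rceil$ so that this is at most $1/2$. By \eqref{neu}, $X=X^\circ(I-\Theta)^{-1}$ and $Y=Q^\sharp Y^\circ(I-\Theta)^{-1}$ satisfy \eqref{bez}.\epf

\begin{rem}
The gain $\hat K$ may well destabilize the plant. Theorem~\ref{thm:rep} says that its failure can be repaired through $k$ inputs, with a bound $\beta$ that involves neither $n$ nor $m$. The learner never identifies $M$, $S$, $X$ or $Y$.
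\end{rem}

\section{Direct Safe Control Design}

The second stage makes no further use of the prior. Its two lemmas apply to any system \eqref{red} that satisfies \eqref{bez} with $\beta\ge2$, and they remain valid with $\mu'$ in place of $\mu$. Let $H$ be the least positive integer with $9\beta^4\mu^H\le\bar\lambda^H$, and let $\Lambda=32H\beta^{2H+2}\mu^{-H}$. Then $H\le C\ln\beta$ and $\Lambda\le\beta^{CH}$. Put $P=M^{-1}S$ and $\bar\omega=\max\{\|x(0)\|,b\}$, where $x(0)$ is the state at the start of this stage.
\vspace{6pt}

\noindent\textbf{Stage 2.} Run \eqref{red} for $kH$ steps. Apply $v((i-1)H)=a_i\iota_i$ with $a_i=\bar\omega\Lambda^i$ for $i=1,\dots,k$, and $v=0$ at all other times. Form $\tilde P=\sum_{1\le j<H}\tilde P_jq^j$ from the measured columns
\begin{equation*}
\tilde P_j\iota_i=e\big((i-1)H+j\big)/a_i.
\end{equation*}
If restarts are available, instead apply each impulse in its own run of length $H$, with amplitude $b\sqrt k\Lambda$.

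\begin{lem}\label{lem:meas}
In both versions, $\|\tilde P-P\|_{\mu,H}\le1/(8\beta^2)$. Throughout Stage 2, $\|e(t)\|$ and $\|v(t)\|$ are at most $\bar\omega\beta^{CkH}$ on a single run, and at most $b\sqrt k\beta^{CH}$ with restarts.
\end{lem}
\pf Since $M_0=I$ and $\sum_i\|M_i\|\le\beta$, induction gives $\|(M^{-1})_j\|\le\beta^j$. Since $S_0=0$, also $\|P_j\|\le\beta^j$. Thus $e=Pv+M^{-1}\omega$ with $\|(M^{-1}\omega)(t)\|\le\bar\omega\beta^{t+1}$, and the bounds on the signals follow.

On a single run, the $i$-th column of $\tilde P_j-P_j$ is
\begin{equation*}
\sum_{l=1}^{i-1}\Lambda^{-l}P_{j+lH}\,\iota_{i-l}+\frac{(M^{-1}\omega)((i-1)H+j)}{a_i}.
\end{equation*}
For fixed $l$, the first terms form the matrix $\Lambda^{-l}P_{j+lH}$ multiplied by a shift of norm at most one. The last term has norm at most $(\beta^H/\Lambda)^i$. As $\Lambda\ge2\beta^H$,
\begin{equation*}
\|\tilde P_j-P_j\|\le(\beta^H+1)\sum_{l\ge1}(\beta^H/\Lambda)^l\le4\beta^{2H}/\Lambda.
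\end{equation*}
With restarts, each column has error at most $\beta^H/(\sqrt k\Lambda)$, so the same bound holds. Summing over $j<H$ gives $\|\tilde P-P\|_{\mu,H}\le4H\mu^{-H}\beta^{2H}/\Lambda=1/(8\beta^2)$.\epf

The controller is obtained from a convex feasibility problem in the measured responses. Find $\Xi=\sum_{j<H}\Xi_jq^j$, with $\Xi_j\in\R^{k\times n}$, such that
\begin{equation}\label{prog}
\left\|\begin{bmatrix}I+\tilde P\Xi&\tilde P+\tilde P\Xi\tilde P\\ \Xi&I+\Xi\tilde P\end{bmatrix}\right\|_{\mu,H}\le4\beta^2.
\end{equation}
Then reset the clock once more and apply
\begin{equation}\label{ctrl}
u=\hat Kx+Qv,\qquad v=\Xi(e-\tilde Pv),
\end{equation}
clearing the memory of the filters $\Xi$ and $\tilde P$ at the times $0,H,2H,\dots$. The recursion is causal because $\tilde P_0=0$. Clearing the memory is what lets a finite-horizon condition guarantee stability for an unstable $P$.

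\begin{lem}\label{lem:ctrl}
If $\|\tilde P-P\|_{\mu,H}\le1/(8\beta^2)$, then \eqref{prog} is feasible. For every solution, the signal $y=[e;v]$ satisfies $\|y(t)\|\le\beta^C(\bar\lambda^t\|x(0)\|+b)$ for all $t\ge0$.
\end{lem}
\pf For a series $\K$, define
\begin{equation*}
\T(P,\K)=\begin{bmatrix}I&-P\\-\K&I\end{bmatrix}^{-1}.
\end{equation*}
The formulas $\K=\Xi(I+\tilde P\Xi)^{-1}$ and $\Xi=\K(I-\tilde P\K)^{-1}$ are mutually inverse, and the first $H$ coefficients of either series determine those of the other. Under this correspondence, the matrix in \eqref{prog} is $\T(\tilde P,\K)$, and the filter in \eqref{ctrl} is $v=\K e$.

\emph{Feasibility.} By \eqref{bez}, $X_0=I$ and $M^{-1}=X-PY$. For $\K^\circ=YX^{-1}$, multiplying out shows that
\begin{equation*}
\T(P,\K^\circ)=\begin{bmatrix}X\\Y\end{bmatrix}\begin{bmatrix}M&S\end{bmatrix}+\begin{bmatrix}0&0\\0&I\end{bmatrix},
\end{equation*}
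whose $\mu$-norm is at most $2\beta^2$. By \eqref{neu}, $\|\T(\tilde P,\K^\circ)\|_{\mu,H}\le4\beta^2$, so $\K^\circ$ gives a solution of \eqref{prog}. A second use of \eqref{neu} shows that every solution has $\|\T(P,\K)\|_{\mu,H}\le8\beta^2$.

\emph{One period.} Suppose that $Me=Sv+f$ and $v=\K e$. Then $y=\T(P,\K)[M^{-1};0]f$. Since $[M^{-1};0]=[X;-Y]+\T(P,\K)^{-1}[0;Y]$, we obtain
\begin{equation}\label{resp}
y=\mathcal Rf,\qquad\mathcal R=\T(P,\K)[X;-Y]+[0;Y],\qquad\|\mathcal R\|_{\mu,H}\le9\beta^3.
\end{equation}
Consider the period starting at time $pH$, with local time $0\le j<H$. On this interval the local signals satisfy the two equations above with
\begin{equation*}
f(j)=\omega(pH+j)-\sum_{i>j}[M_i\ \ {-S_i}]\,y(pH+j-i),
\end{equation*}
where $y=0$ at negative times. Let $\psi_0=\|x(0)\|$, and let $\psi_p=\max_{l\ge1}\mu^l\|y(pH-l)\|$ for $p\ge1$. Then $\|f(j)\|\le b+\beta\mu^j\psi_p$ for every $p\ge0$. By \eqref{resp},
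\begin{equation}\label{per}
\|y(pH+j)\|\le9\beta^4(\mu^j\psi_p+b),\qquad0\le j<H.
\end{equation}

\emph{All periods.} Times before $pH$ contribute at most $\mu^H\psi_p$ to the maximum that defines $\psi_{p+1}$. Hence \eqref{per} and the choice of $H$ give $\psi_{p+1}\le\bar\lambda^H\psi_p+9\beta^4b$. Therefore $\psi_p\le\bar\lambda^{pH}\|x(0)\|+9\beta^4b/(1-\bar\lambda)$, and substituting this in \eqref{per} proves the claim.\epf

\begin{thm}\label{thm:main}
Consider the system \eqref{sys} under Assumptions 1--3, and let
\begin{equation*}
T_*=\sqrt s\,(\ln\kappa)^{3/2}+\ln m+\ln\kappa\,\ln(2/\delta).
\end{equation*}
Stages 1 and 2, followed by the linear periodic controller \eqref{ctrl}, solve Problem 1 with
\begin{equation*}
T\le CT_*,\qquad\gamma=\kappa^C\sqrt m,\qquad\Gamma=N^{1/s}\kappa^{CT_*},
\end{equation*}
where $C$ depends only on $\lambda$ and $\bar\lambda$. If the plant can be restarted from states of norm at most $b$, the same bounds on $T$ and $\gamma$ hold with $\Gamma=T_*(N/\delta)^{1/s}(\kappa m)^{C\ln\kappa}$.
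\end{thm}
\pf Let $T_1$ be the least multiple of $\ell_0$ that is at least $\sqrt sL^{3/2}$. We have $h,H\le CL$ and $\ell_0\le C(L+\ln m)$. By \eqref{k}, $k\le C(\sqrt{sL}+\ln(2/\delta))$. Thus $T=T_1+kH\le CT_*$.

Work on the event of Theorem~\ref{thm:rep}. By \eqref{id},
\begin{equation}\label{back}
z=\big[\,[I;\hat K]\hat\Phi\quad\hat\Psi Q\,\big]y,
\end{equation}
and this series has $\mu$-norm at most $\kappa^C\sqrt m$. Since $\mu<\bar\lambda$, Lemmas~\ref{lem:meas} and~\ref{lem:ctrl} give \eqref{safe} with $\gamma=\kappa^C\sqrt m$.

It remains to bound the peak. By Lemma~\ref{lem:rank}, \eqref{par}, $\tau=\kappa^{-C\ell_0}$ and $\ell_0\le R$, the signals of Stage 1 are at most
\begin{equation*}
b\,\bar g^2(N/\delta)^{1/s}\kappa^{CR},\qquad\text{where }\bar g^2\le CmT_*.
\end{equation*}
On one trajectory, $R=T_1\le CT_*$, and each of $m$, $T_*$ and $1/\delta$ is at most $\kappa^{CT_*}$. So these signals, and with them $\bar\omega$, are at most $bN^{1/s}\kappa^{CT_*}$. By Lemma~\ref{lem:meas} and \eqref{back}, Stage 2 multiplies this bound by at most $\kappa^C\sqrt m\,\beta^{CkH}\le\kappa^{CT_*}$. With restarts, $R=\ell_0$ and $\kappa^{C\ell_0}\le(\kappa m)^{CL}$, while the signals of Stage 2 are at most $b\sqrt{km}\,\kappa^{CL}$. In both cases, the final controller multiplies the bound by at most $2\gamma$.\epf

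\begin{rem}
Suppose that $\M_{prior}$ is a constrained matrix zonotope all of whose members are $(\kappa,\lambda)$-stabilizable. Then every step is a convex program of polynomial size. Indeed, $\Sigma$ is convex and \eqref{prog} is a semidefinite program. For $\hat K$, put $c=\kappa^2/(1-\lambda^2/\lambda_1^2)$ and solve
\begin{equation*}
I\preceq W\preceq cI,\qquad\|W'\|\le\kappa c,\qquad
\begin{bmatrix}\lambda_1^2W&\hat AW+\hat BW'\\(\hat AW+\hat BW')^\top&W\end{bmatrix}\succeq0.
\end{equation*}
If $K$ satisfies Definition~\ref{def:stab} for $\hat\theta$ and $F=\hat A+\hat BK$, then $W=\sum_j\lambda_1^{-2j}F^j(F^j)^\top$ and $W'=KW$ are feasible. Any solution gives a gain $\hat K=W'W^{-1}$ that satisfies Definition~\ref{def:stab} with the constants $(\kappa c,\lambda_1)$, and Theorem~\ref{thm:main} applies with these constants.
\end{rem}

\begin{rem}
The guarantee concerns the true plant and is probabilistic. It is not a certificate for every model consistent with the data, and the randomization cannot be dropped. Take $n=1$, $m=s$, $A=\kappa/2$, $x(0)=b$, $w=0$, and let $B$ be an unknown unit row. Run a deterministic learner for $s-1$ steps as though $Bu=0$, and choose $B$ orthogonal to its inputs. The state then reaches $(\kappa/2)^{s-1}b$.
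\end{rem}

The controller in \cite{Src} is a static gain. Such a gain can also be learned, at the cost of a logarithmic factor and a nonconvex final step.

\begin{thm}\label{thm:static}
Under Assumptions 1--3, there is a learner that uses
\begin{equation*}
T\le C\Big(\ln\kappa\,\sqrt{s\ln(\kappa m)}+\ln(\kappa m)\ln(2/\delta)\Big)
\end{equation*}
samples of one trajectory and, with probability at least $1-\delta$, returns a $(\kappa m)^C$-safe controller of the form $u=Kx$.
\end{thm}
\pf Run Stage 1, draw $Q$, and work on the event of Theorem~\ref{thm:rep}. Put $F=A+B\hat K$ and $\bar X=\hat\Phi(X+q\hat BQY)$. By \eqref{id} and \eqref{bez}, $(I-qF)\bar X-qBQY=I$. That is, $\bar X_0=I$ and $\bar X_{j+1}=F\bar X_j+BQY_j$. Moreover, $\|\bar X\|_\mu\le(\kappa m)^C$.

We apply the parametrization of \cite{DT} to this trajectory. Form the block rows
\begin{equation*}
\mathbf X=[\mu^{-j}\bar X_j]_{j\ge0},\qquad\mathbf X_+=[\mu^{-j-1}\bar X_{j+1}]_{j\ge0},\qquad\mathbf Y=[\mu^{-j}Y_j]_{j\ge0}.
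\end{equation*}
The matrix $W=\mathbf X\mathbf X^\top$ satisfies $I\preceq W\preceq\|\bar X\|_\mu^2I$ and $\mathbf X_+\mathbf X_+^\top=W-I$. Let $J=\mathbf Y\mathbf X^\top W^{-1}$. Then $\|J\|\le\beta$ and $F_J:=F+BQJ=\mu\mathbf X_+\mathbf X^\top W^{-1}$. Because $\mathbf X^\top W^{-1}\mathbf X$ is an orthogonal projector, $F_JWF_J^\top\preceq\mu^2W$. Hence $\|F_J^j\|\le(\kappa m)^C\mu^j$.

Now regard $(I-qF)x=qBQv+\omega$ as an instance of \eqref{red}, with the measured state $x$ in the role of $e$. It satisfies \eqref{bez} at rate $\mu'$, with $X=(I-qF_J)^{-1}$, $Y=JX$ and $\beta=(\kappa m)^C$. Run Stage 2 on it, so that $H\le C\ln(\kappa m)$. In the proof of Lemma~\ref{lem:ctrl}, $\K^\circ=J$ is now constant. So \eqref{prog} has a solution whose $\K$ equals a constant matrix $J'$ in its first $H$ coefficients. The learner selects any such solution. Its controller is $v=J'x$, that is, $K=\hat K+QJ'$, and it is $(\kappa m)^C$-safe by Lemma~\ref{lem:ctrl}.

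Finally, let $T_1$ be the least multiple of $\ell_0$ that is at least $L\sqrt{s\ln(\kappa m)}$. Then $k\le C(sL^2/T_1+\ln(2/\delta))$, and $T_1+kH$ obeys the stated bound.\epf

\section{Lower Bounds}

In this section, learners may be randomized, adaptive and computationally unbounded, and they may return any causal controller. For the lower bounds on $T$, they may even choose the state of each sample. The lower bounds on $\Gamma$ concern a single trajectory.

\begin{thm}\label{thm:low}
Let $\kappa\ge24$, $m=n\ge160$ and $\Gamma_n=(\kappa/12)^{\lfloor n/4\rfloor}$. Let $\M_{prior}$ be the matrix zonotope with $n^2$ generators given by $B=I$ and $|A_{ij}|\le\kappa$. For every learner, the following statements hold.
\begin{enumerate}
\item[(a)] For some $\theta^*\in\M$, with $x(0)=b\iota_1$ and $w=0$, the state reaches norm $\Gamma_nb$ with probability at least $1/2$.
\item[(b)] If $T\le n/4$, then for some $\theta^*\in\M$ and undisturbed samples, with probability at least $1/2$ the returned controller is not $\gamma$-safe for any $\gamma<\Gamma_n/2$.
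\item[(c)] There is a list of at most $\kappa^{n^3}$ members of $\M$, independent of the learner, with the following property. For some $\theta^*$ in the list and some disturbance allowed by Assumption~\ref{a3}, the state reaches norm $\Gamma_nb$ with probability at least $1/2$.
\end{enumerate}
\end{thm}
\pf Parts (a) and (b) adapt the argument of \cite{CH}. Fix the learner's random numbers, let $w=0$, and draw $A=\kappa\G/(6\sqrt n)$ with $\G$ standard normal. By Lemma~\ref{lem:g}(a),(b), $\|A\|\le\kappa/2$ outside an event of probability $e^{-n/2}$. In that case, $K=-A$ shows that $[A\ \ I]\in\M$.

A sample reveals exactly $Ax(t)$. By rotational invariance and induction, once $A$ has been revealed on an adaptively chosen subspace, its restriction to the orthogonal complement still has its original Gaussian law.

For (a), put $\mathcal V_0=\{0\}$. For (b), let $\mathcal V_0$ be the span of the $T$ sampled states, reset the clock, and start the returned controller from a state $x(0)\perp\mathcal V_0$ of norm $b$. In both cases, let $\mathcal V_t=\mathcal V_0+\operatorname{span}\{x(0),\dots,x(t-1)\}$, and let $\xi_t$ be the component of $x(t)$ orthogonal to $\mathcal V_t$. Then
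\begin{equation*}
x(t+1)=A\xi_t+\big(A(x(t)-\xi_t)+u(t)\big).
\end{equation*}
Given the observations up to time $t$, the bracket and $\mathcal V_{t+1}$ are known, while $A\xi_t$ is $\kappa\|\xi_t\|/(6\sqrt n)$ times a standard normal vector. For $t+1\le n/4$, the complement of $\mathcal V_{t+1}$ has dimension at least $n/2$. By Lemma~\ref{lem:g}(d),
\begin{equation*}
\|\xi_{t+1}\|\ge(\kappa/12)\|\xi_t\|
\end{equation*}
outside an event of conditional probability $e^{-n/32}$. Consequently, $\|A\|\le\kappa/2$ and $\|x(\lfloor n/4\rfloor)\|\ge\Gamma_nb$ hold together with probability at least $1-(n/4+1)e^{-n/32}>1/2$.

Averaging over the learner's random numbers gives a fixed $A$ with $\|A\|\le\kappa/2$ for which the state bound has probability at least $1/2$. This proves (a). It also proves (b), since a $\gamma$-safe controller would keep $\|x(t)\|\le2\gamma b$.

For (c), take a $(1/\Gamma_n)$-net inside the ball $\|A\|\le\kappa/2$, with at most $(1+\kappa\Gamma_n)^{n^2}\le\kappa^{n^3}$ points, and pair each point with $B=I$. Given a learner, take $A$ from (a), and let $\theta^*=[A'\ \ I]$ for the nearest net point $A'$. Set $w(t)=(A-A')x(t)$ when $\|x(t)\|<\Gamma_nb$, and $w(t)=0$ otherwise. Then $\|w(t)\|\le b$, and the trajectory coincides with that of (a) until its norm first reaches $\Gamma_nb$.\epf

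The next theorem separates safe control from identification.

\begin{thm}\label{thm:id}
Let $\kappa\ge24$ and $m=n=s\ge160$. Let $\M_{prior}$ be the matrix zonotope with $s$ generators given by $B=I$ and $A=\iota_1\phi^\top$, $\phi\in[-\kappa,\kappa]^s$. Consider a procedure that uses at most $s/2$ undisturbed samples, either to estimate $\theta^*$ within distance $1$ or to find a gain $K$ that makes $[-1,1]^n$ invariant. For some $\theta^*\in\M$, it fails with probability at least $1/2$.
\end{thm}
\pf Draw $\phi=\kappa g/(6\sqrt s)$ with $g$ standard normal. As before, $\theta^*\in\M$ outside an event of probability $e^{-s/2}$. Given the samples, $\phi$ keeps its Gaussian law on a subspace of dimension at least $s/2$. By Lemma~\ref{lem:g}(d), any estimate of $\phi$ has error at least $\kappa/12\ge2$ outside an event of probability $e^{-s/32}$. If $K$ makes the cube invariant, then the first row of $A+K$ has $1$-norm at most one, so the first row of $-K$ estimates $\phi^\top$ within distance $1$. Averaging as in Theorem~\ref{thm:low} proves both claims.\epf

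For this same prior, with $\kappa,\lambda,\bar\lambda,\delta$ fixed, Theorem~\ref{thm:main} learns a safe controller from $O(\sqrt s)$ samples.

\begin{cor}\label{cor}
Fix $\kappa\ge24$, $0<\lambda<\bar\lambda<1$ and $\delta\in(0,1/2)$. Consider Problem 1 on one trajectory, under Assumptions~\ref{a1} and~\ref{a3}, with $\gamma$ as in Theorem~\ref{thm:main} and with $n$ arbitrary.
\begin{enumerate}
\item[(a)] In the worst case over constrained matrix zonotopes with $s$ generators and $\ln m\le\sqrt s$, the least achievable $T$ and the least achievable $\ln\Gamma$ are both $\Theta(\sqrt s)$ as $s\to\infty$. One learner attains both.
\item[(b)] In the worst case over lists of at most $N$ models with $\ln m\le(\ln N)^{1/3}$, the least achievable $\ln\Gamma$ is $\Theta((\ln N)^{1/3})$ as $N\to\infty$.
\end{enumerate}
\end{cor}
\pf For (a), the upper bounds follow from Lemma~\ref{lem:net} and Theorem~\ref{thm:main} with $N=1$. The lower bounds follow from Theorem~\ref{thm:low}(a),(b) with $n=\lfloor\sqrt s\rfloor$, since $\kappa^C\sqrt n<\Gamma_n/2$ for large $n$.

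For (b), Lemma~\ref{lem:net} allows any $s$ in Theorem~\ref{thm:main}, so $\ln\Gamma\le(\ln N)/s+O(\sqrt s+\ln m)$. Take $s=\lceil(\ln N)^{2/3}\rceil$. The lower bound is Theorem~\ref{thm:low}(c) with $n=\lfloor(\ln N/\ln\kappa)^{1/3}\rfloor$.\epf

\section{Conclusion}

For strongly stabilizable plants with fixed constants, a prior with $s$ generators reduces safe control to $O(\sqrt s+\ln m)$ samples, although identification may need order $s$. The order $\sqrt s$ is optimal in the worst case, both for the number of samples and for the logarithm of the peak. The prior serves to make the model error low in rank, and direct closed-loop learning then compensates for that error without identifying it. We have not determined the optimal dependence on $\kappa$ and $\lambda$. It also remains open whether a deterministic certificate can be obtained at the same rate when the set $\M$ is convex.

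\end{document}
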